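# Nested Rounding on the Standard Simplex: The Price of Monotonicity in the Grid Denominator

Claude

*Autonomous unpublished manuscript*

**Abstract** We round a point of the standard simplex in $\mathbb R^n$ to all regular grids at once, so that no numerator decreases when the denominator $r$ grows. We compare the worst-case $\ell^p$-error of the best such nested rounding, in units of the mesh size $1/r$, with that of proximal grid points. For every fixed finite $p\ge1$, their ratio tends to one as $n\to\infty$. The $p$-th powers of the two errors differ by a term of exact order $\log n$ if $1\le p<3$, but of exact order $n^{1/3}$ if $p=3$. For $p>3$, we only locate the order of this term between $\log n$ and $\sqrt n$. In particular, the Euclidean chairman assignment problem with $n$ fixed weights has the worst-case value $\frac12\sqrt n+\Theta(\log n/\sqrt n)$.

**Keywords** Rounding · regular grid · maximin distance · house monotonicity · chairman assignment

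## 1 Introduction

### 1.1 Motivations and Paper Organization

Let $\Delta^n$ be the standard simplex in $\mathbb R^n$, and let $\mathbb N^n_r$ consist of the nonnegative integer vectors with coordinate sum $r$. Bomze, Gollowitzer and Yıldırım [5] showed that a closest point to $\mathbf x\in\Delta^n$ on the regular grid $\frac1r\mathbb N_r^n$ is obtained, in every $\ell^p$-norm, by rounding up the largest fractional parts of $r\mathbf x$. They used this rule to study the maximin distance

$$A_p(n,r)=\sup_{\mathbf x\in\Delta^n}\ \min_{\mathbf m\in\mathbb N^n_r}\ \|\mathbf x-\tfrac1r\mathbf m\|_p ;$$

see also [11]. The proximal points for different denominators need not fit together. For $\mathbf x=\frac17[3,3,1]^\top$, the numerators are $[1,1,1]^\top$ if $r=3$, but $[2,2,0]^\top$ if $r=4$. In apportionment theory, the rule is Hamilton's method and this defect is the Alabama paradox [3]. It matters whenever units are allocated one at a time and cannot be taken back.

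Call a sequence $\mathbf m^r\in\mathbb N_r^n$, $r\ge0$, a *nested rounding* if $\mathbf m^r\le\mathbf m^{r+1}$ for all $r$. We ask by how much the maximin distance grows if the rounding has to be nested. Thus we compare

$$A_p(n):=\sup_{r\ge1}\,rA_p(n,r)\qquad\text{and}\qquad B_p(n):=\sup_{\mathbf x\in\Delta^n}\ \inf_{(\mathbf m^r)\text{ nested}}\ \sup_{r\ge 1}\ \|r\mathbf x-\mathbf m^r\|_p .$$

For $p=\infty$, both numbers are known. We have $A_\infty(n)=1-\frac1n$ by [5, Thm. 7], and the solution of the chairman assignment problem by Meijer and Tijdeman [10, 12, 13] reads

$$B_\infty(n)=1-\frac1{2n-2}. \tag{1}$$

Recent developments [4, 9] also concern the maximum norm. The problem for other norms is mentioned in [1], where the greedy rule is shown to have bounded Euclidean error. Minimizing the deviations summed over a finite horizon is an assignment problem [8]. The random nested rounding of [6] has a small expected error at each single $r$, but this does not control all $r$ simultaneously. For finite $p$, the best bound we know of is $B_p(n)\le n^{1/p}B_\infty(n)$, which is asymptotically twice $A_p(n)$ if $p\le3$.

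We prove that $B_p(n)/A_p(n)\to1$ for every fixed finite $p\geq 1$, and we determine the order of $B_p(n)^p-A_p(n)^p$ for $1\le p\le3$. Section 2 describes a nested rounding rule, whose error is estimated in Section 3. Section 4 gives lower bounds for all nested roundings, and Section 5 combines the two. In Section 6, we return to individual denominators and state what remains open.

### 1.2 Notation

Throughout, $n\ge2$ and $1\le p<\infty$. We write $[k:m]=\{k,\dots,m\}$, $H_m=\sum_{j=1}^m 1/j$, $s(y)=y-\lfloor y\rfloor$ and $\psi(t)=|t|^p$. As in [5], let

$$\varphi_p(t)=t(1-t)^p+(1-t)t^p,\qquad t\in[0,1],$$

and denote its maximum by $\varphi_p^*$. We will use the bound [5, Thm. 3]

$$[rA_p(n,r)]^p\ge n\,\varphi_p(k/n)\qquad\text{for all }k\in[0:\min\{r,n-1\}]. \tag{2}$$

Positive constants $c,C$ may change from line to line. They depend only on $p$ and on the parameter $a$ introduced below, never on $n$, $r$ or $\mathbf x$.

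## 2 A Nested Rounding Rule

A *stream* of *rate* $\rho(P)\ge0$ is a nondecreasing function $P:\mathbb N\to\mathbb N$ with $P(0)=0$ whose *lag* $L(P)=\rho(P)r-P(r)$ is bounded in $r$. Streams can be added. We can also *split off a fraction* $f\in[0,1]$ by putting $P'=\lfloor fP+\frac12\rfloor$ and $P''=P-P'$. Both parts are streams, because $t\mapsto\lfloor ft+\frac12\rfloor$ has increments $0$ or $1$ on the integers. Their rates are $f\rho(P)$ and $(1-f)\rho(P)$, and

$$L(P')=fL(P)+\eta,\qquad L(P'')=(1-f)L(P)-\eta,\qquad|\eta|\le\tfrac12. \tag{3}$$

Our rule splits and adds streams, in the spirit of rotor routing [7]. As in Babai's nearest plane algorithm [2], the error made in one coordinate is spread over many later ones.

Fix $\alpha\in[\frac12,1]$ and $a\in(0,\frac12]$. Order the coordinates so that $x_1\ge\dots\ge x_n$. Let $N$ be the least power of two with $N\ge n$, and put $x_i=0$ for $n<i\le N$. For $j\in[1:N-1]$, let $2^l$ be the largest power of two dividing $j$, and put

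$$I_j=[j-2^l+1:j],\qquad J_j=[j+1:j+2^l],\qquad h_j=\tfrac a{14}\,j^\alpha\,|I_j|^{-1/4}.$$

Every dyadic block in $[1:N]$ with at least two elements equals $I_j\cup J_j$ for exactly one $j$. Further, let $K_i=1+a(i-1)^\alpha$ and, for $i\ge2$,

$$d_i=K_i-K_{i-1}\le a(i-1)^{\alpha-1}\le a. \tag{4}$$

A *pool* $(I,w,P)$ consists of a dyadic block, a positive weight and a stream. The rule keeps a stack of pools. It starts with the single pool $([1:N],K_N,0)$ and repeats the following steps until the stack is empty.

- **Halving at $j$.** If the top pool is $(I_j\cup J_j,w,P)$, split off the fraction $h_j/w$ of $P$. Replace the pool by $(I_j,h_j,P')$ and, on top of it, $(J_j,w-h_j,P'')$.
- **Serving $i$.** If the top pool is $(\{i\},k_i,P)$, remove it. Add to $P$ a *supply stream* $S_i$ of rate $\pi_i:=k_ix_i-\rho(P)$, and split off the fraction $1/k_i$ of the sum. This gives a stream $m_i$ of rate $x_i$. If $i\ge2$, add the remainder to the stream of the new top pool, and increase the weight of that pool by $k_i-d_i$.

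The coordinates are served in the order $N,\dots,1$. *Phase $i$* consists of the serving of $i$ and the halvings since the previous serving. All weights and rates, including the $\pi_i$, can be computed before the supply streams are chosen.

**Lemma 1** *Throughout phase $i$, up to the serving of $i$, the top pool has weight at least $1+\frac a2(i-1)^\alpha$. Every halving satisfies $w-h_j\ge h_j$. Moreover, $k_1=1$ and $\boldsymbol\pi\in\Delta^N$.*

*Proof* In phase $i$, the blocks on the stack partition $[1:i]$ and the weights add up to $K_i$. The pools below the top have blocks $I_j$ of distinct sizes, with $j<i$, and weights $h_j$. Since $\sum_{l\ge0}2^{-l/4}<7$, these weights add up to at most $\frac a2(i-1)^\alpha$. This proves the claims on the weights, and shows that all fractions lie in $[0,1]$.

Next, every pool in phase $i$ satisfies $\rho(P)\le wx_i$. Indeed, halving preserves $\rho(P)/w$, while serving passes on the weight $k_i-d_i$ and the rate $(k_i-1)x_i\le(k_i-d_i)x_{i-1}$. Hence $\pi_i\ge0$. As $k_1=1$, the last serving leaves no remainder, so $\sum_i\pi_i=\sum_ix_i=1$. □

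For the supply streams, abbreviate $\delta(I)=\sum_{i\in I}L(S_i)$ and $z_j=1+|\delta(I_j)|+|\delta(J_j)|$.

**Lemma 2** *There are streams $S_i$ of rates $\pi_i$, with $\sum_iS_i(r)=r$ and with $S_i=0$ whenever $\pi_i=0$, such that for all $r$ and all $\nu\in[1:\log_2N]$,*

$$\max_{2^{\nu-1}\le j<2^\nu}z_j\le\nu+2\qquad\text{and}\qquad\sum_{2^{\nu-1}\le j<2^\nu}z_j^2\,|I_j|^{1/4}\le C\,2^\nu .$$

*Proof* Let $D_0=\{1\}$ and $D_\nu=[2^{\nu-1}+1:2^\nu]$. By (1), the identity $r\mapsto r$ is a sum of streams, one for each $D_\nu$, with rates $\sum_{i\in D_\nu}\pi_i$ and lags of modulus less than one. Inside $D_\nu$, split the stream of each dyadic block between its two halves in proportion to their $\boldsymbol\pi$-masses, down to singletons. Blocks of mass zero receive the zero stream.

By (3), the $2^t$ blocks at depth $t$ in $D_\nu$ have lags of modulus at most $1+t/2$. The Euclidean norm $\sigma_t$ of the vector of these lags satisfies $\sigma_0\le1$ and $\sigma_{t+1}\le\sigma_t+\frac12\,2^{(t+1)/2}$. Hence $\sigma_t\le2\cdot2^{t/2}$.

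For $j=2^{\nu-1}$, we have $I_j=D_0\cup\dots\cup D_{\nu-1}$ and $J_j=D_\nu$, so $z_j\le\nu+2$. This term contributes at most $(\nu+2)^22^{\nu/4}$ to the sum. For the other $j$ with $|I_j|=2^l$, the sets $I_j,J_j$ run once through the blocks at depth $t=\nu-1-l$. So again $z_j\le\nu+2$, and these $z_j^2$ add up to at most $3(2^{t-1}+\sigma_t^2)\le7\cdot2^{\nu-l}$. Multiply by $2^{l/4}$ and sum over $l$. □

We fix these supply streams. In the phases $i>n$, we have $\pi_i=0$, so that $S_i$, $m_i$ and the streams of all pools vanish. Since $\sum_im_i=\sum_iS_i$, the vectors $\mathbf m^r=[m_1(r),\dots,m_n(r)]^\top$ form a nested rounding.

## 3 The $\ell^p$ Error of the Nested Rule

Our estimate uses the even convex function

$$G(\lambda)=\int_{-1/2}^{1/2}\big[\psi(\lambda+t)-\psi(t)\big]\,dt,\qquad G'(\lambda)=\psi(\lambda+\tfrac12)-\psi(\lambda-\tfrac12).$$

With $M(\lambda)=(1+|\lambda|)^{\max\{p-2,0\}}$, we have $G''\le CM$ almost everywhere. So, for $t$ in any fixed bounded interval,

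$$G(\lambda+t)\le G(\lambda)+G'(\lambda)t+CM(\lambda)t^2. \tag{5}$$

Put $\Phi(\lambda)=(\frac12-\lambda)\psi(\lambda+\frac12)+(\frac12+\lambda)\psi(\lambda-\frac12)$. Bounding $\psi$ by its chord gives

$$\psi(u)\le\Phi(\lambda)+G'(\lambda)u\qquad\text{if }|u-\lambda|\le\tfrac12, \tag{6}$$

and the reverse inequality holds for all other $u$. Thus $\Phi(\lambda)\le0$ if $|\lambda|\ge\frac12$, whereas $\Phi(\lambda)=\varphi_p(\frac12+\lambda)$ if $|\lambda|\le\frac12$.

Finally, let $\Gamma(\lambda)=\lambda G'(\lambda)-G(\lambda)$. Since $\Gamma(0)=0$ and $\Gamma'=\lambda G''$, this even function is nondecreasing in $|\lambda|$, and $\Gamma(\lambda)\le C\lambda^2$ on bounded intervals. Moreover,

$$\Phi+\Gamma\le CM,\qquad\text{and}\qquad\Gamma(\lambda)\ge c|\lambda|^p\quad\text{if }p>1,\ |\lambda|\ge2. \tag{7}$$

The first bound holds because $\Phi+\Gamma$ is, up to an additive constant, the error of the trapezoidal rule for $\psi$ on $[\lambda-\frac12,\lambda+\frac12]$. The second follows from $G''(\lambda)\ge c|\lambda|^{p-2}$ for $|\lambda|\ge1$.

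The next lemma shows why $p=3$ is special.

**Lemma 3** *If $p\le3$, then $\varphi_p^*=\varphi_p(\frac12)=2^{-p}$. For $0\le d\le\frac12$, the nonnegative number $\omega(d)=\sup_\lambda[\Phi(\lambda)+d\,\Gamma(\lambda)]-\varphi_p^*$ satisfies:*

*(a) $\omega(d)=0$ if $p<3$ and $d\le a_p$, for a suitable $a_p\in(0,\frac12]$;*

*(b) $\omega(d)\le Cd^2$ if $p=3$;*

*(c) $\omega(d)\le Cd$ for every $p$.*

*Proof* For $p\le3$ and $|z|<1$, concavity of $t^{(p-1)/2}$ gives

$$2^p\varphi_p\Big(\frac{1+z}2\Big)=(1-z^2)\,\frac{(1+z)^{p-1}+(1-z)^{p-1}}2\le(1-z^2)(1+z^2)^{\frac{p-1}2}\le1-\frac{3-p}2z^2 .$$

For $p=3$, we have exactly

$$\varphi_3(\tfrac12+\lambda)=\tfrac18-2\lambda^4. \tag{8}$$

If $p=1$, then $\Gamma(\lambda)=\min\{\lambda^2,\frac14\}$ and $\Phi=\frac12-2\Gamma$, so $\omega=0$. If $p>1$, then (7) shows that $\Phi+d\Gamma\le CM-\frac12\Gamma$ is negative outside a bounded interval which does not depend on $d$. On that interval, $\Gamma(\lambda)\le C\lambda^2$, while $\varphi_p^*-\Phi(\lambda)$ is at least $c\lambda^2$, $c\lambda^4$ and $0$ in the three cases, respectively. The assertions follow. □

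**Theorem 1** *For all $\mathbf x\in\Delta^n$ and all $r$, the nested rounding of Section 2 satisfies*

$$\|r\mathbf x-\mathbf m^r\|_p^p\le n\varphi_p^*+\sum_{i=2}^n\omega(d_i)+C\sum_{i=1}^ni^{-\alpha}.$$

*Proof* Fix $r$ and write $u_i=L(m_i)=rx_i-m_i(r)$. The function $\mathcal E(w,y)=wG(y/w)$, $w>0$, is subadditive by convexity of $G$, and $\partial_w\mathcal E(w,y)=-\Gamma(y/w)$. Define the *level* of a pool $(I,w,P)$ as $\lambda=[L(P)+\delta(I)]/w$, and its *energy* as $wG(\lambda)$.

Let $X_i$ be $\psi(u_i)$ plus the change in the total energy of the stack during phase $i$. The total energy is zero at the start, since $\delta([1:N])=0$, and zero at the end. Hence $\|r\mathbf x-\mathbf m^r\|_p^p=\sum_{i=1}^NX_i$.

*The halvings.* By (3), halving a pool of level $\lambda$ at $j$ produces the levels $\lambda+\zeta/h_j$ and $\lambda-\zeta/(w-h_j)$, where

$$\zeta=\eta+\Big(1-\frac{h_j}w\Big)\delta(I_j)-\frac{h_j}w\,\delta(J_j),\qquad|\zeta|\le z_j .$$

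Let $b_i$ be the sum of $z_j^2/h_j$ over the halvings in phase $i$. There are at most $\log_2i$ of them, and each has $i/2\le j<i$ and $h_j\ge cj^{1/4}$. Lemma 2 therefore gives

$$b_i\le C\,\frac{\log^3(2i)}{i^{1/4}}\le C,\qquad\sum_{i=1}^Nb_i\le C\sum_{\nu=1}^{\log_2N}2^{\nu(1-\alpha)}\le C\sum_{i=1}^ni^{-\alpha}. \tag{9}$$

From now on, let $\lambda$ be the level of the top pool just before $i$ is served. As $z_j\ge1$ and $w-h_j\ge h_j$, all levels involved in the halvings of phase $i$ lie within $2b_i\le C$ of $\lambda$. Apply (5) to each halving. The linear terms cancel, so these halvings together raise the energy by at most $CM(\lambda)b_i$.

*The serving, for $2\le i\le n$.* Write $k,d,u$ for $k_i,d_i,u_i$. The stream $P+S_i$ has lag $k\lambda$. So $u=\lambda+\eta$ with $|\eta|\le\frac12$, and the remainder has lag $y=k\lambda-u=(k-1)\lambda-\eta$. By subadditivity,

$$X_i\le\psi(u)+\mathcal E(k-d,y)-kG(\lambda)+CM(\lambda)b_i. \tag{10}$$

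Lemma 1 gives $k-1\ge a/2$, and thus $|y|/k\ge\frac a3|\lambda|-\frac12$.

Suppose first that $p>1$. Using $1-d\ge\frac12$ and then (5), we get

$$\mathcal E(k-d,y)\le\mathcal E(k-1,y)-\tfrac12\Gamma(y/k)\le(k-1)G(\lambda)-G'(\lambda)\eta+CM(\lambda)-\tfrac12\Gamma(y/k).$$

Together with (6), (9) and (10), this yields

$$X_i\le\Phi(\lambda)+\Gamma(\lambda)+CM(\lambda)-\tfrac12\Gamma(y/k).$$

By (7), there is a constant $R$ such that $X_i\le0$ whenever $|\lambda|>R$. If $|\lambda|\le R$, we write $y=(k-d)\lambda+(d\lambda-u)$ and apply (5) directly in (10). This gives

$$X_i\le\psi(u)-G'(\lambda)u+d\,\Gamma(\lambda)+C\,(1/k+b_i). \tag{11}$$

If $p=1$, then (11) holds for all $\lambda$. For $|\lambda|\le3/a$, it is derived in the same way. For $|\lambda|>3/a$, the function $G$ is affine between $\lambda$ and $y/(k-d)$, so the expansion has no remainder, and $M=1$.

In every case, (6) and Lemma 1 now imply

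$$X_i\le\varphi_p^*+\omega(d_i)+C\,(i^{-\alpha}+b_i).$$

*The remaining phases.* For $i>n$, we have $\lambda=u=y=0$, so (10) gives $X_i\le Cb_i$. Phase 1 contains no halving, and $k_1=1$. Hence $X_1=\psi(\lambda)-G(\lambda)\le\int_{-1/2}^{1/2}\psi\le2^{-p}\le\varphi_p^*$ by Jensen's inequality. Summing over $i$ and using (9) completes the proof. □

## 4 Lower Bounds for the Nested Maximin Distance

If the coordinates of $\mathbf x$ have very different magnitudes, a nested rounding must in effect round them one after the other, without knowing the fractional parts still to come. We make this precise.

Let $W:\mathbb R\to\mathbb R$ be convex, and also bounded below if $p=1$. For $U\in\mathbb R$, the convex function $F(u)=\psi(u)+W(U+u)$ tends to infinity with $|u|$. So there is a *balancing point* $\theta$ with $F(\theta)=F(\theta-1)$. By convexity, $F\ge F(\theta)$ outside $(\theta-1,\theta)$. Hence

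$$(\mathcal TW)(U):=\min_{t\in\mathbb R}\max\{F(t),F(t-1)\}=F(\theta)\le F(u)\qquad\text{for all }u\in\theta+\mathbb Z. \tag{12}$$

**Lemma 4** *Let $W_1,\dots,W_n$ be functions as above, with $W_1\le\psi$ and $W_{j+1}\le\mathcal TW_j$ for $j<n$. Then $B_p(n)^p\ge W_n(0)$.*

*Proof* Fix an integer $R>B_p(n)$, put $q=2R+2$, and let $\varepsilon\le1/q$ be the reciprocal of a positive integer. Define $\mathbf x\in\Delta^n$ by $x_j=\varepsilon^{2(n-j)}$ for $j<n$. Consider any nested rounding whose errors $\mathbf u^r=r\mathbf x-\mathbf m^r$ satisfy $\|\mathbf u^r\|_p\le R$ for all $r$.

We construct numbers $\bar u_j$ and intervals of integers $\mathbb N=Z_0\supset Z_1\supset\dots\supset Z_{n-1}$ such that

$$|Z_j|=\varepsilon/x_j\qquad\text{and}\qquad|u_j^r-\bar u_j|\le(q+1)\varepsilon\quad\text{for all }r\in Z_j .$$

At step $j$, let $\theta_j$ be a balancing point for $W_{n-j}$ at $U_{j-1}:=\bar u_1+\dots+\bar u_{j-1}$. The interval $Z_{j-1}$ has at least $2/x_j$ elements. Among its first $1/x_j$ elements, there is an $r_0$ such that $r_0x_j$ is within $x_j$ of $\theta_j+\mathbb Z$.

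Take $q$ consecutive runs of $\varepsilon/x_j$ integers each, starting at $r_0$. They lie in $Z_{j-1}$. On their union, $rx_j$ varies by at most $q\varepsilon\le1$, so the nondecreasing sequence $m_j^r$ rises by at most $2R+1<q$. It is therefore constant on one of the runs. This run can serve as $Z_j$, with some $\bar u_j\in\theta_j+\mathbb Z$.

By (12), $\psi(\bar u_j)+W_{n-j}(U_j)\ge W_{n-j+1}(U_{j-1})$. Put $\bar u_n=-U_{n-1}$ and add these inequalities to obtain $\|\bar{\mathbf u}\|_p^p\ge W_n(0)$. The coordinates of $\mathbf u^r$ add up to zero, so $\|\mathbf u^r-\bar{\mathbf u}\|_p\le2n(q+1)\varepsilon$ for $r\in Z_{n-1}$. Let $\varepsilon\to0$. □

For the Euclidean norm, the recursion can be solved explicitly.

**Theorem 2** *For all $n\ge2$, we have $B_2(n)^2\ge\frac14(n-1+H_{n-1})$.*

*Proof* Put $W_j(U)=U^2/j+\frac14(j-1+H_{j-1})$. The identity

$$u^2+\frac{(U+u)^2}j=\frac{U^2}{j+1}+\frac{j+1}j\Big(u+\frac U{j+1}\Big)^2$$

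shows that $\mathcal TW_j=W_{j+1}$, since the last square equals $\frac14$ at the balancing point. Apply Lemma 4. □

For general $p$, fix a maximizer $\theta^*\in(0,1)$ of $\varphi_p$, with $\theta^*=\frac12$ if $p\le3$. Let $g(\theta)=\psi(\theta)-\psi(\theta-1)$ and $g^*=g(\theta^*)$, so that $g^*=0$ if $p\le3$.

**Lemma 5** *There is a $\sigma_0\in(0,1]$, depending only on $p$, with the following property. Let $W(U)=Y(U)-g^*U$ be a function as above, where $Y$ is $\sigma_0$-Lipschitz. Then every balancing point $\theta$ at $U$ lies in a fixed compact subinterval of $(0,1)$, and*

$$|\theta-\theta^*|\le C\,|Y(U+\theta)-Y(U+\theta-1)|,\qquad(\mathcal TW)(U)=\varphi_p(\theta)+\mathbb E\,W(U+\xi),$$

*for a random variable $\xi$ with $|\xi|\le1$, $\mathbb E\xi=0$ and $\mathbb E\xi^2\ge c$.*

*Proof* The balancing condition reads $g(\theta)-g^*=Y(U+\theta-1)-Y(U+\theta)$. The function $g$ is nondecreasing on $\mathbb R$, and $g'\ge c$ on $(0,1)$. This gives the claims on $\theta$ if $\sigma_0$ is small. Let $\xi$ equal $\theta$ with probability $1-\theta$, and $\theta-1$ otherwise. Then $\mathbb E\xi^2=\theta(1-\theta)$, $\mathbb E\psi(\xi)=\varphi_p(\theta)$ and $\mathbb EF(\xi)=F(\theta)$. □

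**Theorem 3** *For $1\le p<\infty$, we have $B_p(n)^p\ge n\varphi_p^*+c\log n-C$.*

*Proof* For $0<\sigma\le\sigma_0$, let $Y_j(U)=\sigma\big(\sqrt{j^2+U^2}-j\big)$. Fix $j\ge1$ and $U$, and put

$$\varrho=\sqrt{j^2+U^2},\qquad Q=\frac{U^2}{\varrho^2}+\frac{j^2}{\varrho^3}.$$

Since $\varrho\ge1$, we have $Q\ge1/\varrho$ and $(U^2+1)/\varrho^2\le2Q$. Distinguishing $|U|\ge j$ from $|U|<j$, we also get $Q\ge1/(2j)$.

For $v\in[U-1,U+1]$, the number $\sqrt{j^2+v^2}$ lies between $\varrho/2$ and $2\varrho$. Therefore

$$|Y_j'(v)|\le2\sigma(|U|+1)/\varrho,\qquad Y_j''(v)\ge\sigma j^2/(8\varrho^3).$$

Take $\theta$ and $\xi$ from Lemma 5 for $Y=Y_j$. As $\varphi_p$ is smooth on $(0,1)$ and $\varphi_p'(\theta^*)=0$, we obtain

$$\varphi_p(\theta)\ge\varphi_p^*-C\sigma^2Q,\qquad\mathbb E\,Y_j(U+\xi)\ge Y_j(U)+c\,\sigma j^2/\varrho^3 .$$

With $\varrho_+=\sqrt{(j+1)^2+U^2}\le2\varrho$, we further have

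$$Y_j(U)-Y_{j+1}(U)\ge\sigma\Big(1-\frac{j+1}{\varrho_+}\Big)=\frac{\sigma U^2}{\varrho_+(\varrho_++j+1)}\ge\frac{\sigma U^2}{8\varrho^2}.$$

Adding the three estimates and fixing a small $\sigma$, we find a constant $\kappa>0$ with

$$\varphi_p(\theta)+\mathbb E\,Y_j(U+\xi)-Y_{j+1}(U)-\varphi_p^*\ge(c\sigma-C\sigma^2)Q\ge\kappa/j .$$

Thus the functions $W_j(U)=Y_j(U)-g^*U+(j-1)\varphi_p^*+\kappa H_{j-1}-C_0$ satisfy $W_{j+1}\le\mathcal TW_j$. For a large constant $C_0$, also $W_1\le\psi$. This follows from the growth of $\psi$ if $p>1$, and from $g^*=0$ and $\sigma\le1$ if $p=1$. Apply Lemma 4. □

For $p=3$, the flat maximum in (8) leads to a much larger bound.

**Theorem 4** *We have $B_3(n)^3\ge n/8+c\,n^{1/3}-2$.*

*Proof* For $0<\sigma\le\sigma_0$, let $W_1(U)=\sigma|U|-1\le|U|^3$ and $W_{j+1}=\mathcal TW_j$. All $W_j$ are convex and $\sigma$-Lipschitz. Indeed, by induction, the maximum in (12) is jointly convex in $(U,t)$ and $\sigma$-Lipschitz in $U$.

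Put $U_0=0$ and $U_j=U_{j-1}+\xi_j$, where $\xi_j$, given the past, is drawn as in Lemma 5 for $W_{n-j}$ at $U_{j-1}$. Lemma 5 and (8) yield

$$W_n(0)\ge(n-1)\big(\tfrac18-C\sigma^4\big)+\sigma\,\mathbb E|U_{n-1}|-1 .$$

The martingale $(U_j)$ has increments of modulus at most one and conditional variances at least $c$. So $\mathbb EU_{n-1}^2\ge cn$ and, by Azuma's inequality, $\mathbb EU_{n-1}^4\le Cn^2$. Hölder's inequality then gives

$$\mathbb E|U_{n-1}|\ge(\mathbb EU_{n-1}^2)^{3/2}(\mathbb EU_{n-1}^4)^{-1/2}\ge c\sqrt n .$$

With $\sigma=\varepsilon n^{-1/6}$, we arrive at $W_n(0)\ge n/8+(c\varepsilon-C\varepsilon^4)n^{1/3}-2$. Fix a small $\varepsilon$ and apply Lemma 4. □

## 5 Asymptotic Values for the Nested Maximin Distance

We can now answer the question of Section 1.

**Theorem 5** *Fix $1\le p<\infty$ and let $n\to\infty$. Then $B_p(n)/A_p(n)\to1$. More precisely, $A_p(n)^p=n\varphi_p^*+O(1)$, and*

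$$B_p(n)^p-A_p(n)^p=\begin{cases}\Theta(\log n),&\text{if }1\le p<3,\\ \Theta(n^{1/3}),&\text{if }p=3.\end{cases}$$

*If $p>3$, this difference lies between $c\log n$ and $C\sqrt n$ for all large $n$.*

*Proof* Round up the largest fractional parts of $r\mathbf x$, as in [5]. Choose $\theta\in[0,1]$ separating the fractional parts rounded up from those rounded down. All errors lie in $[\theta-1,\theta]$ and add up to zero. So (6) with $\lambda=\theta-\frac12$ shows that $A_p(n)^p\le n\varphi_p^*$. Conversely, (2) gives $A_p(n)^p\ge n\varphi_p^*-C$, since $\varphi_p$ is Lipschitz.

The lower bounds on the difference now follow from Theorems 3 and 4. For the upper bounds, combine Theorem 1 with Lemma 3 and (4), using the following parameters.

| Range | $\alpha$ | $a$ | $\sum_i\omega(d_i)$ | $\sum_ii^{-\alpha}$ |
|---|---|---|---|---|
| $1\le p<3$ | $1$ | $a_p$ | $0$ | $O(\log n)$ |
| $p=3$ | $2/3$ | $1/2$ | $O(n^{1/3})$ | $O(n^{1/3})$ |
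| $p>3$ | $1/2$ | $1/2$ | $O(\sqrt n)$ | $O(\sqrt n)$ |

In each case the difference is $o(n)$, so the ratio tends to one. □

For the two most common finite exponents, we obtain

$$B_1(n)=\frac n2+\Theta(\log n),\qquad B_2(n)=\frac{\sqrt n}2+\Theta\Big(\frac{\log n}{\sqrt n}\Big).$$

Thus even the difference $B_2(n)-A_2(n)$ tends to zero. By Theorem 2 and $A_2(n)^2\le n/4$, it is nevertheless positive for every $n\ge3$.

## 6 Approximation Considerations

The number $B_p(n)$ refers to the worst denominator, and the parameters in Theorem 5 depend on $p$. There is also a single nested rounding which can be compared with $A_p(n,r)$ for individual denominators and for all finite $p$.

**Corollary 1** *Let $\mathbf x\in\Delta^n$, and let $(\mathbf m^r)$ be the nested rounding of Section 2 with $\alpha=a=\frac12$. Then, with a constant $C$ depending only on $p$,*

$$\|\mathbf x-\tfrac1r\mathbf m^r\|_p\le\Big(1+\frac{C\sqrt n}{\min\{r,n\}}\Big)A_p(n,r).$$

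*This holds for all $r\ge n-1$ if $1\le p<\infty$, and for all $r\ge1$ if $p\in\{1,2\}$.*

*Proof* Return to (11). The convex function $F(t)=\psi(t)-G'(\lambda)t$ takes equal values at $\lambda\pm\frac12$, and $|u_i-\lambda|\le\frac12$. Hence $u_i$ minimizes $F$ over $u_i+\mathbb Z$. With $s_i=s(rx_i)$, it follows that

$$F(u_i)\le(1-s_i)F(s_i)+s_iF(s_i-1)=\varphi_p(s_i).$$

Wherever (11) was used, $\Gamma(\lambda)\le C$. As $\sum_{i=2}^nd_i\le\sqrt n$, the proof of Theorem 1 gives

$$\|r\mathbf x-\mathbf m^r\|_p^p\le\sum_{i=1}^n\varphi_p(s_i)+C\sqrt n .$$

If $r\ge n-1$, the sum is at most $n\varphi_p^*\le[rA_p(n,r)]^p+C$ by (2). If $p\in\{1,2\}$, then $\varphi_p$ is concave and $\sum_is_i\in[0:\min\{r,n-1\}]$, so the sum is at most $[rA_p(n,r)]^p$, again by (2). Finally, (2) with $k=\min\{r,\lfloor n/2\rfloor\}$ shows that $[rA_p(n,r)]^p\ge c\min\{r,n\}$. □

Suppose that $f$ has the $\ell^p$-Lipschitz constant $L_p(f)$ on $\Delta^n$. In [5, Sect. 6], rounding a minimizer to a proximal point gives the error bound $L_p(f)A_p(n,r)$. By Corollary 1, one nested rounding of the minimizer achieves this bound, up to a factor $1+O(n^{-1/2})$, for all $r\ge n-1$ simultaneously.

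Two questions remain open. We have not determined the order of $B_p(n)^p-A_p(n)^p$ for $p>3$. We also do not know whether Theorem 2 holds with equality, which would make $\frac14(n-1+H_{n-1})$ the exact Euclidean counterpart of (1).
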